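# Five Replicates Replace the Noise Model in Heteroscedastic Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) with replicated experiments relies on a confidence band that weights each condition by its noise level. When the noise variance is unknown, existing bands of this kind either *(a)* assume that it is a smooth function of the input or *(b)* let the number of replicates grow with the horizon. We ask how narrow a band can be with $n$ Gaussian replicates per condition and no assumption on the variance. In units of the known-variance posterior standard deviation, we show that the optimal half-width is
$$\sqrt\Gamma+(\Gamma^2/\delta)^{1/(n-1)}$$
up to logarithmic factors, in the worst case over kernels and adaptive designs. Here $\Gamma$ is the information gain and $\delta$ is the error probability. A modified Gaussian process update attains this width without knowing $\Gamma$ or any bound on the variances. At a fixed confidence level, *five* replicates are therefore necessary and sufficient for the known-variance rate $\sqrt\Gamma$. For designs fixed in advance, we show that the threshold is *three*.

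## 1 Introduction

Laboratory experiments often have noise that is large and varies between conditions, so each condition is run several times. The replicates serve two purposes: *(a)* their mean measures the objective, and *(b)* their spread indicates how far that mean can be trusted. With few replicates the second signal is unreliable. A noisy condition occasionally produces nearly identical replicates, and a Gaussian process (GP) that believes them becomes confidently wrong.

Dai et al. [1] address this in their BTS-RED-Unknown algorithm. They require $n_{\min}\ge2$ replicates per condition, fit a second GP to the empirical variances, and assume that the variance function lies in a reproducing kernel Hilbert space (RKHS). Their experiments use $n_{\min}=2$ or $5$, depending on the noise level. Wang et al. [2] recently obtained a confidence band without a variance model, but their correction for underestimated variances is large unless replication grows logarithmically with the budget. This raises the question: *how large must $n_{\min}$ be for the replicates alone to replace the noise model?*

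We answer it with two constructions, which we call *Replicate-Calibrated Bands* (RCB). RCB-Adaptive (Sec. 3) is valid under every rule for choosing conditions and replication numbers, including batch rules. A matching lower bound (Sec. 3.3) shows that its width is optimal up to logarithmic factors for every $n\ge2$. RCB-Fixed (Sec. 4) shows that fewer replicates suffice if the design is chosen in advance.

The table gives the optimal half-widths for fixed $\delta$, in units of the known-variance posterior standard deviation and up to logarithmic factors.

| Replicates | $2$ | $3$ | $4$ | $\ge5$ | Known variance |
|---|---|---|---|---|---|
| Adaptive design | $\Gamma^2$ | $\Gamma$ | $\Gamma^{2/3}$ | $\Gamma^{1/2}$ | $\Gamma^{1/2}$ |
| Fixed design | $\Gamma$ | $\Gamma^{1/2}$ | $\Gamma^{1/2}$ | $\Gamma^{1/2}$ | $\Gamma^{1/2}$ |

## 2 Background

Let $k$ be any positive semidefinite kernel on $\mathcal X$, with feature map $\phi(x)=k(x,\cdot)$. The objective $f$ has RKHS norm at most $1$; other norm bounds can be absorbed into $k$. The noise variance $\sigma^2:\mathcal X\to(0,\infty)$ is unknown and arbitrary.

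At step $j=1,\dots,N$, a *design rule* uses the earlier observations and its own randomness to choose $x_j$ and $n_j\ge n\ge2$. We then observe $n_j$ independent draws from $\mathcal N(f(x_j),\sigma^2(x_j))$. A batch is covered by listing its conditions one at a time. An *instance* consists of $f$, $\sigma^2$ and a design rule. The design is *fixed* if all $(x_j,n_j)$ are deterministic.

Let $y_j$ be the empirical mean at step $j$, and let $v_j=\sigma^2(x_j)/n_j$ be its variance. Let $\hat v_j$ be the unbiased empirical variance divided by $n_j$. With $\phi_j=\phi(x_j)$, define
$$A_j=I+\sum_{i\le j}\frac{\phi_i\phi_i^\top}{v_i},\qquad s_j(x)^2=\phi(x)^\top A_j^{-1}\phi(x),\qquad \Gamma_j=1+\tfrac12\log\det A_j .$$
Thus $s_j$ is the posterior standard deviation of a GP that knows the variances, and $\Gamma_j-1$ is its information gain. The learner can compute neither.

**Definition 2.1.** A *band* maps the data from the first $j$ steps to intervals $C_j(x)$, possibly at random. It is not told the design rule. It has *multiplier* $\beta_j$ on an instance if, with probability at least $1-\delta$,
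$$f(x)\in C_j(x)\quad\text{and}\quad |C_j(x)|\le2\beta_js_j(x)\qquad\text{for all }j\le N,\ x\in\mathcal X.$$

With known variances, the weighted GP gives the multiplier $1+\sqrt{2\Gamma_j+2\log(1/\delta)}$ on every instance [3, 4]. This is our benchmark.

Throughout, $\nu=n-1$, $\delta\le1/25$ and $L=\log(eN/\delta)\ge4$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 RCB-Adaptive

We describe the algorithm (Sec. 3.1), bound its width (Sec. 3.2), and show that the bound is nearly optimal (Sec. 3.3).

### 3.1 The RCB-Adaptive Algorithm

Let $\eta=c_*/L$, where $c_*$ is a sufficiently small absolute constant. We run one GP recursion, called a *filter*, for each squared radius
$$\rho\in\{2^{i+2}/\eta^2:\ 0\le i\le\lceil\log_2N\rceil\}.$$
Its parameters are
$$p=\eta\delta/\rho^2,\qquad X=e\,p^{-2/\nu},\qquad \kappa=(1+X/\rho)/\eta .$$

**Algorithm 1 (RCB-Adaptive).** Every filter starts from $\mu_0=0$, $\Lambda_0=I$ and $S_0=0$. Write $\tau_j(x)^2=\phi(x)^\top\Lambda_j^{-1}\phi(x)$. At step $j$:

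1. Each filter computes $r=y_j-\mu_{j-1}(x_j)$, $\tau=\tau_{j-1}(x_j)$ and the weights
$$b=\frac1{r^2+\hat v_j+\tau^2},\qquad a=\frac{\mathbb 1\{|r|\le2\sqrt\rho\,\tau\}}{\kappa\hat v_j}.$$
2. Each filter updates
$$\Lambda_j=\Lambda_{j-1}+(\eta b+a)\phi_j\phi_j^\top,\qquad \mu_j=\mu_{j-1}+(b+a)r\,\Lambda_j^{-1}\phi_j,\qquad S_j=S_{j-1}+b\tau^2. \tag{1}$$
3. Report $C_j(x)=\mu_j(x)\pm\sqrt\rho\,\tau_j(x)$, using the smallest $\rho$ for which $S_j\le\rho/12$.

The largest $\rho$ always qualifies, because $S_j\le N$. Update (1) is an ordinary GP update with noise variance $1/(\eta b+a)$ and observation $\mu_{j-1}(x_j)+r(b+a)/(\eta b+a)$. The algorithm therefore costs as much as $O(\log N)$ GP regressions.

The two weights have different roles. The weight $b$ discounts any condition that disagrees with the current mean. This protects against replicates that agree by accident, but it also discounts a precise and surprising measurement. The weight $a$ restores a $1/\kappa$ share of that measurement's precision, provided that it lies within twice the current band.

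### 3.2 Theoretical Analysis of RCB-Adaptive

The following guarantee is proved in Appendix B.

**Theorem 3.1 (RCB-Adaptive).** *For every kernel and every instance, Algorithm 1 has multiplier*
$$\beta_j=C\Big(L^2\sqrt{\Gamma_j}+L\big(L^5\Gamma_j^2/\delta\big)^{1/(n-1)}\Big).$$

**Improvement over a Union Bound.** Inflating all $N$ empirical variances into simultaneous upper bounds widens the band by a factor of up to order $(N/\delta)^{1/\nu}$. In Theorem 3.1 the correction is additive, and $\Gamma^2$ takes the place of $N$. Intuitively, a condition is likely to mislead the filter only if its noise is smaller than the current band. The band is about $\sqrt\Gamma$ posterior standard deviations wide, so about $\Gamma^2$ conditions qualify.

**Guideline on the Choice of $n_{\min}$.** The correction $(\Gamma^2/\delta)^{1/\nu}$ is at most $\sqrt\Gamma$ exactly when
$$n\ge5+\frac{2\log(1/\delta)}{\log\Gamma}.$$
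For the squared exponential kernel on a bounded domain, $\Gamma$ is polylogarithmic in $N$ and $1/\min_jv_j$ [5]. For that kernel and fixed $\delta$, even two replicates give a polylogarithmic multiplier.

**Consequence for Regret.** Suppose that $\mathcal X$ is finite, $k(x,x)\le1$, and $x_j$ maximizes the upper end of $C_{j-1}$. On the event of Theorem 3.1, step $j$ has regret at most $2\min\{1,\beta_Ns_{j-1}(x_j)\}$. The ratios $\ell_j=s_{j-1}(x_j)^2/v_j$ satisfy $\sum_j\log(1+\ell_j)\le2\Gamma_N$, so $\sum_j\min(1,\ell_j)\le3\Gamma_N$. Separating the steps with $\ell_j>1$ and applying Cauchy–Schwarz to the rest gives
$$\sum_{j\le N}\big(\max f-f(x_j)\big)\le6\Gamma_N+2\beta_N\sqrt{3\Gamma_N\textstyle\sum_jv_j}.$$
With five replicates and fixed $\delta$, this matches the corresponding known-variance bound up to logarithmic factors.

### 3.3 Lower Bound

The next result is proved in Appendix C.

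**Theorem 3.2 (Lower bound).** *Let $n\ge2$, and let $D\ge C\log(1/\delta)$ be an integer. There is a kernel for which the following holds on the class of instances with $N=D^2$, $n_j=n$ and $\Gamma_N\le CD\log D$.*

*(a) A band with constant multiplier $\beta$ on the whole class has $\beta\ge c\big(\sqrt D+(D^2/\delta)^{1/(n-1)}\big)$.*

*(b) A band with constant multiplier $\beta$ on all fixed-design instances in the class has $\beta\ge c\big(\sqrt D+(D/\delta)^{1/(n-1)}\big)$.*

Part (a) matches Theorem 3.1 up to powers of $\log(D/\delta)$. Its proof compares two explanations of a surprising observation whose replicates agree. Either a noisy condition was unlucky, or a precise condition was aimed along the current estimation error. There is room for $D^2$ such observations before that error is learned.

## 4 RCB-Fixed

A fixed design cannot aim at the estimation error. We exploit this by checking each observation against the range of several independent pilot predictions. Assume that a bound $\bar\Gamma\ge\Gamma_N$ is given, and put $q=\min(1,\nu/2)$.

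**Algorithm 2 (RCB-Fixed).** Start $m=\lceil20L\rceil$ pilot filters, each with $\Lambda_0=I$ and an independent draw $\mu_0\sim\mathcal{GP}(0,k)$. At step $j$:

1. Let $I_j$ be the smallest interval containing the $m$ pilot predictions at $x_j$.
2. Let $\tilde y_j$ be the point of $I_j$ nearest to $y_j$, and set $\tilde v_j=\hat v_j+(y_j-\tilde y_j)^2$.
3. Update one uniformly chosen pilot by (1), with $a=0$.
4. Let $(\tilde\mu_j,\tilde s_j)$ be the GP posterior mean and standard deviation for the observations $\tilde y_i$ with variances $\tilde v_i$, $i\le j$. Report $\tilde\mu_j(x)\pm\sqrt{\tilde\rho}\,\tilde s_j(x)$, where $\tilde\rho=CL(L^3\bar\Gamma/\delta)^{1/q}$ with $C$ sufficiently large.

**Theorem 4.1 (RCB-Fixed).** *For every kernel and every fixed-design instance with $\Gamma_N\le\bar\Gamma$, Algorithm 2 has multiplier*
$$CL\big(L^3\bar\Gamma/\delta\big)^{1/\min(n-1,\,2)}.$$

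The proof is in Appendix D. By Theorem 3.2(b), the exponent of $\bar\Gamma$ is optimal for every $n$, and the exponent of $\delta$ is optimal for $n=2,3$. Both of our bands hold at all steps simultaneously, so the gap between three and five replicates is caused by adaptivity of the design.

## 5 Related Works

Confidence bands for adaptive designs with known variances come from self-normalized concentration [3, 4]. The works of [1, 6] handle unknown variances by modeling them in an RKHS. Stochastic kriging [7] plugs in the empirical variances. The closest work to ours is [2], which proves a finite-sample band for stochastic kriging under adaptive designs and finds logarithmic replication to be optimal for the resulting regret bound. Theorem 3.1 shows that a different update needs only a constant number of replicates.

The work of [8] treats one unknown variance shared by all inputs. Variance-adaptive linear bandits [9, 10] assume bounded noise and adapt to the sum of the variances. Our target is the width of the inverse-variance weighted posterior at every input.

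Estimation with a separate unknown variance per group goes back to Neyman and Scott [11]. The work of [12] gives the asymptotics of weighted least squares with few replicates. More recent works study a common mean [13] and linear regression [14] under arbitrary unknown variances. These concern point estimation from non-adaptive data. Polynomial dependence on $1/\delta$ is already known to be unavoidable for a single Gaussian mean with unknown variance [15].

Several of our tools are borrowed. Update (1) is an online Newton step [16], whose potential was used to build confidence sets in [17]. Residual-dependent weights appear in [11] and in robust GP regression [18], and rejecting distant observations is standard in tracking [19]. Aiming a query along the estimation error follows Lattimore's lower bound for adaptive regression [20]; see [21] for recent work on that problem. RCB-Fixed combines the convex-hull intervals of [22] with randomized prior functions [23].

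## 6 Conclusion

We have determined, up to logarithmic factors, the width of a confidence band that uses replicates in place of a noise model. The known-variance rate requires five replicates under adaptive designs and three under fixed designs.

The results assume Gaussian noise. We have not optimized constants or logarithms, and we report no experiments. The lower bound uses a linear kernel and design rules tuned to the true objective. It therefore applies to bands that, like those of [3, 4], must hold under every rule. Whether a band built for one known acquisition rule can be narrower remains open.

## Appendix A. Auxiliary Results

Write $y_j=f(x_j)+\sqrt{v_j}\,\epsilon_j$ and $\hat v_j=v_j\xi_j$. Given the past and $(x_j,n_j)$, the variables $\epsilon_j\sim\mathcal N(0,1)$ and $\xi_j\sim\chi^2_{n_j-1}/(n_j-1)$ are independent. Chernoff bounds give, for every $z>0$,
$$\mathbb P(\xi_j\le z)\le\min\{1,ez\}^{\nu/2},\qquad \mathbb P(\xi_j>z),\ \mathbb P(\epsilon_j^2>z)\le\sqrt2\,e^{-z/4}. \tag{2}$$
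Hence the event
$$\mathcal E=\{e^{-4L}\le\xi_j\le8L\text{ and }\epsilon_j^2\le8L\text{ for all }j\le N\}$$
fails with probability at most $5Ne^{-2L}\le\delta/4$.

When analyzing one step, we condition on the past and $(x_j,n_j)$, and choose units in which $v_j=1$. That is, we divide $r$, $\tau$ and $u=f(x_j)-\mu_{j-1}(x_j)$ by $\sqrt{v_j}$, and multiply $a,b$ by $v_j$. Then $r=u+\epsilon$. Steps with $\phi_j=0$ change nothing and are ignored. Put
$$V=1+u^2+\tau^2,\qquad \omega=(u^2+\tau^2)/V.$$
Both $\min(1,u^2)$ and $\min(1,\tau^2)$ are at most $2\omega$.

Let $\Phi_j=\|f-\mu_j\|^2_{\Lambda_j}$, where $\|h\|_\Lambda^2=h^\top\Lambda h$. Expanding the square in (1) gives
$$\Phi_j-\Phi_{j-1}=(\eta b+a)u^2-2(b+a)ru+\frac{(b+a)^2r^2\tau^2}{1+(\eta b+a)\tau^2}. \tag{3}$$
Since $\eta b\tau^2\le1$, the matrix determinant lemma gives
$$S_j\le(2/\eta)\log\det\Lambda_j. \tag{4}$$
The density of $r$ is proportional to $e^{ru-r^2/2}$, so
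$$\mathbb E[\operatorname{sign}(ru)\mid|r|,\xi]=\tanh|ru|\ge0. \tag{5}$$

Our first lemma shows that the weight $b$ moves the mean toward $f$ on average.

**Lemma A.1.** *Let $\xi'=\max(\xi,e^{-4L})$, $b=1/(r^2+\xi'+\tau^2)$, $d=\mathbb E[bru]$ and $c_0=1/120$. Then*
$$\frac1{3V}\le\mathbb Eb\le\frac{12L}V,\qquad \frac{c_0u^2}V\le d\le u^2.$$

*Proof.* Jensen's inequality and $\mathbb E\xi'\le2$ give the lower bound on $\mathbb Eb$.

Since $u^2\le2r^2+2\epsilon^2$, we have $Vb\le2+(1+2\epsilon^2)/(r^2+\xi')$. The standard normal density times $1+2\epsilon^2$ is at most $1$. Integrating over $\epsilon$ therefore gives $V\mathbb Eb\le2+\pi\mathbb E\xi'^{-1/2}$. By (2),
$$\mathbb E\xi'^{-1/2}=\int_{e^{-4L}}^\infty\tfrac12z^{-3/2}\,\mathbb P(\xi\le z)\,dz\le1+2\sqrt e\,L.$$
This proves the upper bound, as $L\ge4$.

By (5), $d=\mathbb E[b|ru|\tanh|ru|]$, which is at most $u^2\mathbb E[br^2]\le u^2$. For $u\ne0$, the event $\{\xi\le4,\ \epsilon\operatorname{sign}u\in[1,2]\}$ has probability at least $1/10$. On it, $b\ge1/(12V)$ and
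$$|ru|\tanh|ru|\ge|u|(1+|u|)\tanh|u|\ge u^2.$$
This gives the lower bound on $d$. ∎

## Appendix B. Proof of Theorem 3.1

Fix a filter. In the units of Appendix A, let
$$G=2\sqrt\rho\,\tau,\qquad g=\min(1,G),\qquad \alpha=\frac1{\kappa\max(\xi,g^2/X)}.$$
We analyze a *clamped* filter, which uses the weight $b$ of Lemma A.1 and $a=\alpha\mathbb 1\{|r|\le G\}$. We show later that it agrees with the actual filter with high probability. Note that $\mathbb P(|r|\le G)\le g$.

**Lemma B.1.** *If $c_*$ is small enough, then $g\,\mathbb E\alpha\le c_0/96$ and $g^3\,\mathbb E\alpha^2\le c_0/96$.*

*Proof.* For $i\in\{1,2\}$,
$$\kappa^i\,\mathbb E\alpha^i=\int_{g^2/X}^\infty i\,z^{-i-1}\,\mathbb P(\xi\le z)\,dz.$$
Recall that $(e/X)^{\nu/2}=p$. We bound three parts of the integral using (2).

- On $[g^2/X,1/X]$, the probability is at most $p\sqrt{zX}$. This part is at most $2pX^ig^{1-2i}$.
- On $[1/X,1/e]$, the function $z^{-i}(ez)^{\nu/2}$ is monotone, so it is bounded by its endpoint values. This part is at most $i(e^i+pX^i)\log X$.
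- The remaining part is at most $e^i$.

Since $p\le\rho^{-2}$, we have $1+pX^i\le(1+X/\rho)^i=(\eta\kappa)^i$. Thus $g^{2i-1}\mathbb E\alpha^i\le C\eta\log X$. Finally, $\rho\le8N/\eta^2$ implies $\log X\le C(L+\log(1/\eta))$, so $\eta\log X\le C\sqrt{c_*}$. The constants here do not depend on $c_*$. ∎

The next lemma controls one step of the potential. Set $\vartheta=4L/\rho$.

**Lemma B.2.** *If $c_*$ is small enough and $\Phi_{j-1}\le\rho$, the clamped filter satisfies*
$$\mathbb E\exp\big(\vartheta(\Phi_j-\Phi_{j-1}-3b\tau^2)\big)\le1-c_0\vartheta\omega/4.$$

*Proof.* The hypothesis gives $u^2\le\rho\tau^2$, that is, $|u|\le G/2$. By Cauchy–Schwarz,
$$\frac{(b+a)^2}{1+a\tau^2}\le2b^2+\frac{2a^2}{1+2a\tau^2}.$$
Let $\lambda=2\alpha\tau^2/(1+2\alpha\tau^2)$. Using $br^2\le1$ in (3), we obtain $\Phi_j-\Phi_{j-1}-3b\tau^2\le Q+aW$, where
$$Q=\eta bu^2-2bru-b\tau^2,\qquad W=u^2-2ru+\lambda r^2.$$

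*The term $Q$.* Lemma A.1 gives $\mathbb EQ\le-c_0\omega$ when $12c_*\le c_0$. We also have $bu^2\le\rho$, $2b|ru|\le\sqrt\rho$ and $\eta^2\rho\ge4$. Hence
$$2\vartheta Q\le3\vartheta\eta\rho=12c_*\le1,\qquad \mathbb EQ^2\le3(\eta^2\rho+4)(u^2+\tau^2)\,\mathbb Eb\le72\eta^2\rho L\omega.$$
Since $e^z\le1+z+z^2$ for $z\le1$,
$$\mathbb Ee^{2\vartheta Q}\le1-2c_0\vartheta\omega+1152c_*^2\vartheta\omega\le1-c_0\vartheta\omega. \tag{6}$$

*The term $aW$.* Condition on $\xi$ and put $t=2\vartheta\alpha$. Then $tg^2\le2\vartheta X/\kappa\le8c_*\le1/4$. We claim that
$$\mathbb E\big[\mathbb 1\{|r|\le G\}(e^{tW}-1)\mid\xi\big]\le4tg\big(\min(1,u^2)+\lambda g^2\big). \tag{7}$$

Suppose first that $G<1$, so $g=G$. By (5), given $|r|\le g$, the conditional mean of $e^{-2tru}$ is at most $\cosh(2tru)\le e^{2t^2g^2u^2}\le e^{tu^2}$. The conditional mean of $e^{tW}$ is therefore at most $\exp(t(2u^2+\lambda g^2))$. This exponent lies in $[0,1]$, where $e^z-1\le2z$. Multiplying by $\mathbb P(|r|\le G)\le g$ proves (7).

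Now suppose that $G\ge1$, so $g=1$ and $t\le1/4$. Since $W=\lambda\epsilon^2-(1-\lambda)(u^2+2u\epsilon)$, a Gaussian integral gives
$$\mathbb E[e^{tW}\mid\xi]=\frac{1}{\sqrt{1-2t\lambda}}\exp\Big(-t(1-\lambda)u^2+\frac{2t^2(1-\lambda)^2u^2}{1-2t\lambda}\Big)\le1+2t\lambda.$$
Also, $1-e^{tW}\le-tW\le2tru$. The left side of (7) is thus at most
$$2t\lambda+2t\,\mathbb E[ru\,\mathbb 1\{|r|>G\}].$$
By (5), the last expectation is at most $\mathbb E[ru]=u^2$. It is also at most $2$, because $|r|>G\ge2|u|$ implies $|u|\le|\epsilon|$ and $|r|\le2|\epsilon|$. This proves (7).

Average (7) over $\xi$, using $\lambda\le\min(1,2\alpha\tau^2)$ and Lemma B.1:
$$\mathbb Ee^{2\vartheta aW}\le1+8\vartheta\,\frac{c_0}{96}\,(2\omega+4\omega)=1+c_0\vartheta\omega/2.$$
Combine this with (6) and $e^{\vartheta(Q+aW)}\le\frac12(e^{2\vartheta Q}+e^{2\vartheta aW})$. ∎

Let $J$ be the first step at which the clamped filter has $\Phi_j>\rho$ or $S_j>\rho/12$, with $J=N$ if there is none. Then $S_J\le\rho/12+1$.

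**Lemma B.3.** *With probability at least $1-\delta$, the event $\mathcal E$ holds and every filter satisfies, for all $j\le J$:*

*(i) $\Phi_j\le\rho$;*

*(ii) the clamped and actual filters coincide;*

*(iii) $S_j\le(8\Gamma_j+4L)/\eta$.*

*Proof.* There are at most $2L$ filters. We show that each statement contributes at most $\delta/4$ to the total failure probability.

(i) By Lemma B.2, the process
$$\exp\Big(\vartheta\Big(\Phi_j-3S_j+\frac{c_0}4\sum_{i\le j}\omega_i\Big)\Big),$$
stopped at $J$, is a nonnegative supermartingale. It starts at a value of at most $e^\vartheta$. By Ville's inequality, except with probability $e^{-\vartheta\rho/2}=e^{-2L}$, every $j\le J$ has
$$\Phi_j\le1+3S_j+\rho/2\le4+3\rho/4\le\rho.$$
The union bound over filters costs $2Le^{-2L}\le\delta/4$.

(ii) Jensen's inequality applied to the same supermartingale gives $\mathbb E\sum_{j\le J}\omega_j\le4\rho/c_0$. On $\mathcal E$, the two filters can first differ only at a step with $|r|\le G$ and $\xi<g^2/X$. By (2), such a step has conditional probability at most
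$$g\,(eg^2/X)^{\nu/2}\le pg^2\le8p\rho\omega.$$
Summing over steps and filters gives at most $2L\cdot32p\rho^2/c_0=64c_*\delta/c_0\le\delta/4$.

(iii) Let $B_j=\Lambda_j+A_j-I$ and $\ell=s_{j-1}(x_j)^2/v_j$. Since $B_{j-1}\succeq A_{j-1}$,
$$\frac{\det B_j}{\det B_{j-1}}\le1+(\eta b+a+1)\ell,\qquad \frac{\det A_j}{\det A_{j-1}}=1+\ell.$$
Lemmas A.1 and B.1 give $\mathbb E[\eta b+a]\le1$. Hence $\det B_j/(\det A_j)^2$ is a nonnegative supermartingale starting at $1$. Except with probability $e^{-2L}$, we have $\log\det\Lambda_j\le\log\det B_j\le4\Gamma_j+2L$ for all $j$. Apply (4) and a union bound over filters. ∎

We now finish the proof on the event of Lemma B.3. By (i) and (ii), $J$ is the first step at which the actual filter has $S_j>\rho/12$, or $N$ if there is none. The filter selected at step $j$ therefore has $j\le J$ and $\Phi_j\le\rho$. Cauchy–Schwarz gives $f(x)\in C_j(x)$ for all $x$.

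By (iii), every filter discarded by step $j$ has $\rho<12(8\Gamma_j+4L)/\eta$. Consecutive values of $\rho$ differ by a factor of two, and the smallest is $4/\eta^2$. The selected filter thus has $\rho\le CL^2\Gamma_j$.

It remains to bound its width. Consider any step $i\le j$, in the units of that step. If $|r|\le G$, then $a\ge1/(8L\kappa)$. Otherwise $|r|>G\ge2\max(|u|,\tau)$, so $|r|\le2|\epsilon|$ and $\tau\le|\epsilon|$. In that case $\eta b\ge\eta/(48L)\ge1/(48L\kappa)$. Therefore $\Lambda_j\succeq A_j/(48L\kappa)$, and
$$\rho\,\tau_j(x)^2\le48L\kappa\rho\,s_j(x)^2\le CL^2(\rho+X)\,s_j(x)^2.$$
Substituting $\rho\le CL^2\Gamma_j$ and $X\le C(L^5\Gamma_j^2/\delta)^{2/\nu}$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3.2

Take $\mathcal X=\mathbb R^D\times\{1,\dots,N\}$ and $k((\phi,i),(\phi',i'))=\phi^\top\phi'$. Then $f(\phi,i)=\theta^\top\phi$ has norm $\|\theta\|$. Step $j$ always queries a point $(\phi_j,j)$, and the variance depends only on the second coordinate. Unused steps query $\phi_j=0$.

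**The term $\sqrt D$.** For $j\le D$, query $\phi_j=\sqrt D\,e_j$ with $v_j=1$. Then $\Gamma_N\le CD\log D$. Draw $\theta$ uniformly from $\{\pm D^{-1/2}\}^D$, so that $y_j\sim\mathcal N(\pm1,1)$. Every estimator gets at least $0.15D$ signs wrong in expectation.

Now estimate $\theta$ by a vertex of this cube whose function lies inside the band at step $D$, if one exists. When the band succeeds, this vertex is within distance $2\beta/\sqrt D$ of $\theta$, so at most $\beta^2$ signs are wrong. Hence $0.15D\le\beta^2+\delta D$, and $\beta^2\ge0.11D$. This applies to both (a) and (b).

**The adaptive instances.** Let $K=(c_1N/\delta)^{1/\nu}$, where the absolute constant $c_1\le1$ is chosen below. Since $D$ is large, $K\ge1$. Suppose, for a contradiction, that $\beta\le K/16$.

Draw $\theta\sim\mathcal N(0,I/(4D))$, so that $\mathbb P(\|\theta\|>1)\le e^{-D/2}$. We define laws $P_0,\dots,P_N$.

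Under $P_0$, all $v_j=1$. Let $\mathcal N(m_j,\Sigma_j)$ be the posterior of $\theta$ before step $j$. Draw $z_j$ uniformly from the unit sphere and query $\phi_j=\Sigma_j^{-1/2}z_j/\sqrt D$. Put
$$w_j=\Sigma_j^{-1/2}(\theta-m_j),\qquad \bar f_j=m_j^\top\phi_j,\qquad r_j=y_j-\bar f_j.$$
Given the past, $w_j\sim\mathcal N(0,I)$, and $f(x_j)-\bar f_j=z_j^\top w_j/\sqrt D$.

The law $P_j$ agrees with $P_0$ before step $j$, has $v_j=K^{-2}$, and leaves later steps unused. Draw $h$ uniformly from $[1/4,1/2]$. On the event $H_j=\{\|w_j\|\ge\sqrt D/2\}$, draw $z_j$ uniformly from the unit vectors satisfying $z_j^\top w_j=h\sqrt D$. Off $H_j$, draw it uniformly from the sphere. For each fixed $\theta$, this is a design rule in the sense of Sec. 2.

We have $P_j(H_j)\ge1-e^{-cD}$, and $f(x_j)=\bar f_j+h$ on $H_j$. By rotation invariance, given the past and $H_j$, the vector $z_j$ is uniform on the sphere and independent of $h$.

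Since $\phi_j^\top\Sigma_j\phi_j=1/D$, under each of these laws
$$\log\det A_N\le D\log(4D)+N\log(1+1/D)+\log(1+K^2/D)\le CD\log D.$$
All instances with $\|\theta\|\le1$ therefore belong to the stated class.

**Change of measure.** Define
$$E_j=\{C_j(x_j)\subseteq[\bar f_j+1/8,\infty)\},\qquad F_j=\big(E_j\cap\{|r_j|\le3\}\big)\setminus\bigcup_{i<j}E_i.$$
The events $F_j$ are disjoint. Each depends only on the first $j$ steps of data and the band's own randomness.

Under $P_0$, $z_j^\top w_j$ is standard normal. The event $E_j$ forces either a failure of coverage or $z_j^\top w_j\ge\sqrt D/8$. Because $D\ge C\log(1/\delta)$,
$$P_0\Big(\bigcup_jE_j\Big)\le\delta+e^{-D/2}+Ne^{-D/128}\le2\delta. \tag{8}$$

Under $P_j$, we have $s_j(x_j)\le1/K$. On $H_j$, a successful band has length at most $1/8$ at $x_j$ and contains $\bar f_j+h$, so $E_j$ occurs. Also, $r_j=h+\epsilon_j/K$ on $H_j$, and $\bigcup_{i<j}E_i$ has the same probability as under $P_0$. Thus
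$$P_j(F_j\cap H_j)\ge1-3\delta-e^{-D/2}-e^{-cD}-\mathbb P(|\epsilon_j|>5/2)\ge1/2.$$

The replicates at step $j$ are equivalent to $r_j$ together with $\nu$ independent contrasts, each distributed as $\mathcal N(0,v_j)$. We compare $P_0$ with the restriction of $P_j$ to $H_j$.

- The law of the past and $z_j$ under the restriction is at most their law under $P_0$.
- Given these, $r_j$ has density at most $4$ under $P_j(\cdot\mid H_j)$. Under $P_0$ it is $\mathcal N(0,1+1/D)$, whose density on $[-3,3]$ is at least an absolute constant.
- The density of the contrasts under $P_0$ is everywhere at least $K^{-\nu}$ times their density under $P_j$.

It follows that $P_0(F_j)\ge c_2K^{-\nu}$ for an absolute constant $c_2\le1$. Summing over $j$ and using (8),
$$2\delta\ge c_2NK^{-\nu}=c_2\delta/c_1.$$
This is false for $c_1=c_2/3$. Hence $\beta>K/16\ge c(D^2/\delta)^{1/\nu}$, which proves (a).

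**The fixed-design instances.** Use $D$ steps, with $\phi_j=e_j$, $\bar f_j=0$ and $K=(c_1D/\delta)^{1/\nu}$. Under $P_0$, let $\theta=0$ and all $v_j=1$. Under $P_j$, change only $\theta=he_j$ and $v_j=K^{-2}$, with $h$ as above. These instances belong to the class, and the laws agree before step $j$.

Coverage under $P_0$ gives (8) directly. The change of measure applies with $H_j$ the whole space and $r_j\sim\mathcal N(0,1)$ under $P_0$. It yields $\beta>K/16$, which proves (b). ∎

## Appendix D. Proof of Theorem 4.1

We analyze pilots that use the weight $b$ of Lemma A.1. They equal the actual pilots on $\mathcal E$. Only their values at the design points matter, so we work in the span of $\phi_1,\dots,\phi_N$. There each initial mean is a standard Gaussian vector $\zeta$. Let $f_0$ be the projection of $f$ onto this span, and let $A$ be the restriction of $A_N$.

The first lemma shows that the pilot intervals cover the objective.

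**Lemma D.1.** *With probability at least $1-\delta/4$, we have $f(x_j)\in I_j$ for all $j$.*

*Proof.* Condition on the assignment of steps to pilots. Since the design is fixed, the pilots are then independent. For fixed $(\xi_i)$, a pilot's error $\mu_{j-1}(x_j)-f(x_j)$ is an odd function of $(\zeta-f_0,(\epsilon_i))$. It would be symmetric if $\zeta-f_0$ were centered.

The total variation distance between $\mathcal N(-f_0,I)$ and $\mathcal N(0,I)$ is at most $\|f_0\|/\sqrt{2\pi}<0.4$. So each error is nonnegative with probability at least $0.1$, and nonpositive with probability at least $0.1$. The total failure probability is at most $2N(0.9)^m\le\delta/4$. ∎

The second lemma shows that few intervals are wide. Let $w_j$ be the largest absolute pilot error at $x_j$ before step $j$, divided by $\sqrt{v_j}$.

**Lemma D.2.** *We have $\mathbb E\sum_j\min(1,w_j^2)\le M$, where $M=\min(N,CL^3\bar\Gamma)$.*

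*Proof.* Fix a pilot and condition on its assigned steps. Until the last paragraph, sums run over those steps. We measure the pilot's potential against $f^\circ=f_0+A^{-1}\zeta$, and put $h_j=(f^\circ-f_0)(x_j)/\sqrt{v_j}$. Since $\operatorname{tr}(I-A^{-1})\le\log\det A$,
$$\mathbb E\|f^\circ-\zeta\|^2\le1+\operatorname{tr}(I-A^{-1})^2\le2\bar\Gamma,\qquad \mathbb E\sum_jh_j^2\le\operatorname{tr}\big(A^{-2}(A-I)\big)\le2\bar\Gamma.$$

By the expansion (3) with $a=0$, one step increases $\|f^\circ-\mu\|_\Lambda^2$ by at most
$$\eta b(u+h)^2-2br(u+h)+b\tau^2.$$
For $24c_*\le c_0$, Lemma A.1 bounds the mean of the first term by $d+h^2$. It also gives $(\mathbb E[br])^2\le d$, so the mean of the second is at most $-2d+d/2+2h^2$. The mean increment is thus at most $-d/2+3h^2+\mathbb E[b\tau^2]$.

Lemma A.1 implies $\mathbb E\Lambda_N\preceq A$. By (4) and concavity of $\log\det$, we get $\mathbb E\sum_jb_j\tau_j^2\le4\bar\Gamma/\eta$. The potential is nonnegative, so summing its increments gives $\mathbb E\sum_jd_j\le CL\bar\Gamma$. Moreover,
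$$\min(1,u^2)\le2\omega\le\frac2{c_0}\big(d+\mathbb E[b\tau^2]\big).$$
Hence $\mathbb E\sum_j\min(1,u_j^2)\le CL\bar\Gamma$.

Each step is assigned to this pilot with probability $1/m$, independently of its current error. Its expected sum over all $N$ steps is therefore at most $CmL\bar\Gamma$. Summing over the $m$ pilots proves the lemma. ∎

Define
$$Z_j=\mathbb 1\{f(x_j)\in I_j\}\,(\tilde y_j-f(x_j))^2/\tilde v_j.$$
Condition on the past and take units with $v_j=1$. When $f(x_j)\in I_j$, we have $|\tilde y_j-f(x_j)|\le\min(|\epsilon|,w_j)$. Also, (2) gives $\mathbb P(\xi\le z)\le3z^q$. There are three cases.

- If $w_j\ge1$, then $Z_j>z$ requires $\xi<\epsilon^2/z$.
- If $w_j<1$ and $q=1$, it requires $\xi<w_j^2/z$.
- If $w_j<1$ and $q=1/2$, it requires both $\xi<w_j^2/z$ and $|\epsilon|\le w_j(1+z^{-1/2})$.

In each case the conditional probability of $Z_j>z$ is at most $3\min(1,w_j^2)(z^{-q}+z^{-1})$. By Lemma D.2,
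$$\sum_j\mathbb P(Z_j>z)\le3M(z^{-q}+z^{-1}).$$

Take $z_0=(24M/\delta)^{1/q}$. Then $\mathbb P(\max_jZ_j>z_0)\le\delta/4$. Since $M\le N$, we have $\log(Nz_0)\le CL$, and so
$$\mathbb E\sum_j\min(Z_j,z_0)\le1+3M\int_{1/N}^{z_0}(z^{-q}+z^{-1})\,dz\le CLMz_0^{1-q}\le CL\delta z_0.$$
By Markov's inequality, $\sum_j\min(Z_j,z_0)\le CLz_0$ except with probability $\delta/4$. Together with $\mathcal E$ and Lemma D.1, all these events hold with probability at least $1-\delta$.

Let $\tilde A_j=I+\sum_{i\le j}\phi_i\phi_i^\top/\tilde v_i$. The mean $\tilde\mu_j$ minimizes the nonnegative quadratic $\|h\|^2+\sum_{i\le j}(\tilde y_i-h(x_i))^2/\tilde v_i$. Evaluating it at $h=f$ gives
$$\|f-\tilde\mu_j\|^2_{\tilde A_j}\le1+\sum_{i\le j}Z_i\le\tilde\rho,$$
which proves coverage for all $j$ and $x$.

Finally, $\tilde v_i\le v_i(\xi_i+\epsilon_i^2)\le16Lv_i$, so $\tilde s_j(x)^2\le16L\,s_j(x)^2$. The multiplier is therefore at most $4\sqrt{L\tilde\rho}$, as claimed. ∎
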